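# A Short Proof of the High Probability Guarantee for Random Reshuffling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu and Li showed that, on a smooth nonconvex finite sum, random reshuffling (RR) reaches an $\varepsilon$-stationary point with high probability within $\tilde{\mathcal O}(\max\{n\varepsilon^{-2},\sqrt n\,\varepsilon^{-3}\})$ gradient evaluations. We give a short, self-contained proof of their theorem, with the same assumption, the same step size and smaller constants. The proof rests on one observation: a random permutation cut at a random position is a mixture of independent coin flips. This replaces the matrix Bernstein inequality, the comparison between sampling with and without replacement, and both union bounds of the original argument. With a larger step size, the same proof gives the known in-expectation rate over $T$ epochs with no logarithmic factor and with failure probability at most $e^{-(n+T)}$. A last iterate guarantee for the Yu–Li stopping rule follows in a few more lines.

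## 1 Introduction

Consider minimizing an average of $n$ smooth, possibly nonconvex functions,

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x). \tag{1}$$

*Random reshuffling* (RR) passes through the components in a fresh random order in every epoch. Let $\pi_0,\pi_1,\dots$ be independent uniform permutations of $\{1,\dots,n\}$. Given a starting point $x_0$ and a step size $\alpha>0$, epoch $t$ computes

$$x_t^0=x_t,\qquad x_t^i=x_t^{i-1}-\alpha\nabla f_{\pi_t^i}(x_t^{i-1})\quad(1\le i\le n),\qquad x_{t+1}=x_t^n. \tag{2}$$

Thus $x_{t+1}=x_t-\alpha n g_t$, where $g_t=\frac1n\sum_{i=1}^n\nabla f_{\pi_t^i}(x_t^{i-1})$.

The main theorem of Yu and Li ([15, Theorem 2.3], proved in [16, Theorem 3.3]) bounds $\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2$ with high probability. It assumes only that the components are smooth and bounded below. Our purpose is to prove it by elementary means.

### 1.1 Related Works and Motivations

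**Bounds in expectation.** Mishchenko, Khaled and Richtárik [11] and Nguyen et al. [13] obtained the nonconvex complexity $\mathcal O(\max\{n\varepsilon^{-2},\sqrt n\,\varepsilon^{-3}\})$ in expectation. They treat an epoch as one inexact gradient step, whose error is governed by partial sums of the permuted component gradients. Recent refinements for convex and strongly convex objectives include [9, 7]; see [3] for a survey.

**Bounds with high probability.** The analyses in [1, 10, 8] assume a uniform bound on the individual gradients or gradient errors. The natural tool in that setting is a Hoeffding–Serfling inequality such as [14]. For centered vectors $u_i$, its scale is $n\max_i\|u_i\|^2$, which can exceed $\sum_i\|u_i\|^2$ by a factor of order $n$.

The closest work is that of Yu and Li [15, 16], whose proof is the only one we know without such an assumption. They embed the gradient errors in symmetric matrices and apply a matrix Bernstein inequality with intrinsic dimension. They transfer it to sampling without replacement by Hoeffding's comparison theorem, and take union bounds over the $n$ partial sums and the $T$ epochs. They then bound the function values along the run and substitute this bound back into the descent inequality.

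**Motivations.** That argument controls every partial sum in every epoch. The descent inequality needs only the average of the partial sums within an epoch, and the theorem needs only a total over epochs. Both are easier to control. Working with them also eliminates the union bound across epochs, a question raised in the remark after [15, Theorem 2.3].

### 1.2 Main Contributions

**An elementary proof.** Section 2 contains the whole proof of the Yu–Li theorem, in three steps.

1. Averaging over positions amounts to cutting the permutation at a random position. The resulting partial sum has conditionally independent terms, and one computation bounds its exponential moment (Lemma 2.2).
2. The triangle inequality gives a descent estimate, valid for every permutation, in which the noise is a multiplicative factor (Lemma 2.3).
3. We multiply these factors and apply Markov's inequality once (Theorem 2.4).

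No concentration inequality is quoted.

**Removal of the logarithm.** The proof allows $T+\log(1/\delta)$ in place of the quantity $T\log^2(8nT/\delta)$ that appears in the step size and the rate of [15, 16]. Section 3 adds an application to their stopping criterion, which the main theorem does not need.

**Origin of the ideas.** The individual tools are classical. The random cut is Bayes's billiard argument [2], and the Bernoulli estimate is Hoeffding's lemma [4]. Linearizing a squared norm with a Gaussian vector is a standard device, used for example in [5]. Iterating conditional exponential moments is standard in stochastic approximation [12]. Lemma 2.3 streamlines the descent estimates of [11, 13, 16]. Our contribution is to combine these tools so that no concentration theory for sampling without replacement is required.

## 2 High Probability Sample Complexity Guarantees

We work under the hypothesis of [15].

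**Assumption 2.1.** *Each $f_i$ has an $L$-Lipschitz gradient and a lower bound $\bar f_i\in\mathbb R$.*

We take $L>0$, since otherwise every $f_i$ is constant. Put $\Delta=f(x_0)-\frac1n\sum_i\bar f_i$. Subtracting $\bar f_i$ from $f_i$ changes no gradient or iterate. **We therefore assume from now on that $f_i\ge0$ and $\Delta=f(x_0)$.**

Each $f_i$, and also $f$, satisfies the usual smoothness bound $h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\frac L2\|y-x\|^2$. Taking $h=f_i$ and $y=x-\nabla f_i(x)/L$ gives $\|\nabla f_i(x)\|^2\le2Lf_i(x)$. Hence, as in [6],

$$\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2\le\sum_{i=1}^n\|\nabla f_i(x)\|^2\le 2nLf(x). \tag{3}$$

The next lemma is all we need to know about random permutations.

**Lemma 2.2 (random cut).** *Let $u_1,\dots,u_n\in\mathbb R^d$ satisfy $\sum_iu_i=0$ and $\sum_i\|u_i\|^2\le1$. For a uniform permutation $\pi$, let*

$$S_k=\sum_{i=1}^k u_{\pi^i},\qquad R=\frac1n\sum_{k=0}^{n-1}\|S_k\|.$$

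*Then $\mathbb E\,e^{R^2}\le3$.*

*Proof.* Let $p,U_1,\dots,U_n$ be independent and uniform on $[0,1]$. Let $\pi$ list the indices in increasing order of $U_i$, and put $b_i=\mathbf 1\{U_i<p\}$ and $K=\sum_ib_i$. The $(n+1)!$ equally likely orderings of $p,U_1,\dots,U_n$ correspond bijectively to the pairs $(\pi,K)$. So $\pi$ is uniform, and $K$ is uniform on $\{0,\dots,n\}$ and independent of $\pi$. Since $\sum_iu_i=0$,

$$S_K=\sum_i b_iu_i=\sum_i(b_i-p)u_i.$$

Given $p$, the $b_i$ are independent Bernoulli$(p)$ variables, and $\mathbb E[e^{y(b_i-p)}\mid p]\le e^{y^2/8}$ for all real $y$. Indeed, the logarithm of the left side and its derivative vanish at $y=0$, and its second derivative is $q(1-q)\le\frac14$, where $q=pe^y/(1-p+pe^y)$.

Let $z\sim\mathcal N(0,I_d)$ be independent of everything else, so that $e^{\|s\|^2}=\mathbb E\,e^{\sqrt2\langle z,s\rangle}$ for each fixed $s$. Let $\mu_j\ge0$ be the eigenvalues of $\sum_iu_iu_i^\top$; their sum is at most $1$. Integrating first over the $b_i$ given $(p,z)$, and then over $z$, we get

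$$\mathbb E\,e^{\|S_K\|^2}=\mathbb E\prod_i e^{\sqrt2\langle z,u_i\rangle(b_i-p)}\le\mathbb E\,e^{\frac14\sum_i\langle z,u_i\rangle^2}=\prod_j\Big(1-\frac{\mu_j}2\Big)^{-1/2}\le\sqrt2,$$

where the last step uses $\prod_j(1-\mu_j/2)\ge1-\frac12\sum_j\mu_j$. By Jensen's inequality,

$$\mathbb E\,e^{R^2}\le\frac1n\sum_{k=0}^{n-1}\mathbb E\,e^{\|S_k\|^2}\le\frac{n+1}n\,\mathbb E\,e^{\|S_K\|^2}\le2\sqrt2<3.\qquad\square$$

In epoch $t$, set $\sigma_t=\sqrt{2nLf(x_t)}$ and write $\nabla f_i(x_t)-\nabla f(x_t)=\sigma_tu_i$, taking $u_i=0$ if $\sigma_t=0$. By (3), these vectors satisfy the hypotheses of Lemma 2.2. Let $S_{t,k}$ and $R_t$ be the corresponding quantities for $\pi_t$. The earlier permutations determine $x_t$ and are independent of $\pi_t$, so

$$\mathbb E\big[e^{R_t^2}\mid\pi_0,\dots,\pi_{t-1}\big]\le3. \tag{4}$$

**Lemma 2.3 (pathwise descent).** *Let Assumption 2.1 hold, let $0<\alpha\le1/(4nL)$, and put $\kappa=2\alpha^3n^2L^3$. For every $t$ and every choice of permutations,*

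$$f(x_{t+1})\le(1+\kappa R_t^2)f(x_t)-\frac{3\alpha n}8\big(\|\nabla f(x_t)\|^2+\|g_t\|^2\big). \tag{5}$$

*Proof.* Let $r=\frac Ln\sum_{k=0}^{n-1}\|x_t^k-x_t\|$. By Lipschitz continuity,

$$\sum_{i=1}^n\|\nabla f_{\pi_t^i}(x_t^{i-1})-\nabla f_{\pi_t^i}(x_t)\|\le nr.$$

Hence $\|g_t-\nabla f(x_t)\|\le r$. Moreover, since $\sum_{i\le k}\nabla f_{\pi_t^i}(x_t)=k\nabla f(x_t)+\sigma_tS_{t,k}$, the update (2) gives

$$\|x_t^k-x_t\|\le\alpha\big(k\|\nabla f(x_t)\|+\sigma_t\|S_{t,k}\|+nr\big).$$

Multiply by $L/n$, sum over $0\le k<n$, and use $\alpha nL\le\frac14$. This yields $r\le\frac18\|\nabla f(x_t)\|+\alpha L\sigma_tR_t+\frac14r$, so

$$\|g_t-\nabla f(x_t)\|\le r\le\tfrac16\|\nabla f(x_t)\|+\tfrac43\alpha L\sigma_tR_t. \tag{6}$$

Because $(\frac16a+\frac43b)^2=\frac14a^2+2b^2-\frac29(a-b)^2$, squaring gives

$$\|g_t-\nabla f(x_t)\|^2\le\tfrac14\|\nabla f(x_t)\|^2+4\alpha^2nL^3R_t^2f(x_t).$$

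Finally, the smoothness bound for $x_{t+1}=x_t-\alpha ng_t$ can be written as

$$f(x_{t+1})\le f(x_t)-\frac{\alpha n}2\Big(\|\nabla f(x_t)\|^2+(1-\alpha nL)\|g_t\|^2-\|g_t-\nabla f(x_t)\|^2\Big).$$

The last two displays and $1-\alpha nL\ge\frac34$ give (5). $\square$

It remains to multiply over the epochs.

**Theorem 2.4.** *Let Assumption 2.1 hold. Fix an integer $T\ge1$, a level $\delta\in(0,1)$ and any $M\ge T+\log(1/\delta)$. Run RR with*

$$\alpha=\frac1{4L}\min\Big\{\frac1n,\ \frac1{(n^2M)^{1/3}}\Big\}. \tag{7}$$

*With probability at least $1-\delta$,*

$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(x_t)\|^2\le\frac{3\Delta}{\alpha nT}=\frac{12L\Delta}T\max\Big\{1,\Big(\frac Mn\Big)^{1/3}\Big\}. \tag{8}$$

*Proof.* Let

$$\Phi_t=f(x_t)+\frac{3\alpha n}8\sum_{s<t}\big(\|\nabla f(x_s)\|^2+\|g_s\|^2\big).$$

By (5), $\Phi_{t+1}\le\Phi_t+\kappa R_t^2f(x_t)\le e^{\kappa R_t^2}\Phi_t$. By (7), $\kappa\le1/(32M)$. Therefore

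$$\Phi_t\le\Delta\exp\Big(\frac1{32M}\sum_{s<t}R_s^2\Big). \tag{9}$$

Iterating (4) gives $\mathbb E\exp(\sum_{t<T}R_t^2)\le3^T$. By Markov's inequality, $\sum_{t<T}R_t^2\le2M$ except with probability at most $3^Te^{-2M}\le\delta$. On this event $\Phi_T\le e^{1/16}\Delta\le\frac98\Delta$, which implies (8) because $f(x_T)\ge0$. $\square$

The theorem of Yu and Li corresponds to one choice of $M$.

**Corollary 2.5 ([15, Theorem 2.3], [16, Theorem 3.3]).** *Let Assumption 2.1 hold, let $T\ge1$ and $\delta\in(0,1)$, and put $\ell=\log(8nT/\delta)$ and $\mathsf C_1=64L^3\ell^2$. Run RR with $\alpha=\min\{1/(4nL),(\mathsf C_1n^2T)^{-1/3}\}$. With probability at least $1-\delta$,*

$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(x_t)\|^2\le12L\Delta\max\Big\{\frac1T,\ \frac{\log^{2/3}(8nT/\delta)}{n^{1/3}T^{2/3}}\Big\}. \tag{10}$$

*The right side is at most $\varepsilon^2$ for a horizon $T$ with*

$$nT=\tilde{\mathcal O}\big(\max\{n\varepsilon^{-2},\sqrt n\,\varepsilon^{-3}\}\big), \tag{11}$$

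*where $\tilde{\mathcal O}$ hides the dependence on $L\Delta$ and one factor $\log(\sqrt n\,\varepsilon^{-3}/\delta)$ in the second term.*

*Proof.* Take $M=T\ell^2$, which is admissible because $\ell\ge1+\log(1/\delta)$. Then (7) is the stated step size and (8) is (10).

For (11), put $\rho=\max\{1,12L\Delta/\varepsilon^2\}$ and $a=\sqrt{\rho^3/n}$. It suffices that $T\ge\max\{\rho,a\ell\}$. Since $\log y\le y$,

$$a\ell=a\log\frac T{2a}+a\log\frac{16na}\delta\le\frac T2+a\log\frac{16na}\delta.$$

So $T=\lceil\max\{\rho,\,2a\log(16na/\delta)\}\rceil$ works. $\square$

**Remark**

- **Constants.** In the notation of [15, 16], $\mathsf A=2L$ and $\mathsf F=3\Delta$, so our $\mathsf C_1$ is theirs. Both terms of (10) have coefficient $4L\mathsf F$. The coefficients in [16, Theorem 3.3] are $45L\mathsf F$ and $35\cdot2^{1/3}L\mathsf F$.
- **Smaller steps.** The step size rule is printed as an inequality in [15] and as an equality in [16]. The rate (10) refers to the equality, since its left side tends to $\|\nabla f(x_0)\|^2$ as $\alpha\to0$. Every smaller step size is covered by (8) with a larger $M$.
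- **No logarithm.** Take $M=2T+n$ and $\delta=e^{-(n+T)}$ in Theorem 2.4. With probability at least $1-e^{-(n+T)}$,
$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(x_t)\|^2\le12L\Delta\Big(\frac1T+\frac{2^{1/3}}{n^{1/3}T^{2/3}}\Big).$$
This gives the complexity $\mathcal O(\max\{n\varepsilon^{-2},\sqrt n\,\varepsilon^{-3}\})$ of [11, 13] for a single run, with a step size that involves no confidence parameter.

## 3 Stopping Criterion

Yu and Li also propose stopping RR once the computable vector $g_t$ is small. The estimates above give constant step size versions of their guarantees [15, Proposition 3.1 and Theorem 3.1]. Here we do use a union bound, because the stopping epoch is random. We do not treat the horizon-free step size schedule of [16].

### 3.1 Termination of the Stopped Method

Fix a tolerance $\eta=\gamma\varepsilon$, where $\gamma>0$ is a constant. The stopped method returns $x_\tau$, where $\tau=\inf\{t:\|g_t\|\le\eta\}$. For the analysis, we let (2) continue beyond $\tau$.

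We use the step size (7) with $M=T\log(3T/\delta)$, where $T$ is large enough that

$$\frac{3\Delta}{\alpha nT}\le\eta^2. \tag{12}$$

Since $M\le T\ell^2$, the horizon in Corollary 2.5 with $\eta$ in place of $\varepsilon$ satisfies (12). The cost is therefore again bounded by (11).

**Proposition 3.1.** *Under Assumption 2.1 and with these parameters, the event*

$$\mathcal E=\{R_t^2\le\log(3T/\delta)\text{ for all }t<T\}$$

*has probability at least $1-\delta$. On $\mathcal E$, we have $\tau<T$ and $f(x_\tau)\le\frac98\Delta$.*

*Proof.* By (4) and Markov's inequality, each of the $T$ conditions fails with probability at most $\delta/T$. On $\mathcal E$, (9) gives $f(x_t)\le\Phi_t\le e^{1/32}\Delta\le\frac98\Delta$ for all $t\le T$. The bound on $\Phi_T$ and (12) give $\frac1T\sum_{t<T}\|g_t\|^2\le\eta^2$, so $\tau<T$. $\square$

### 3.2 The Last Iterate Guarantee

**Theorem 3.2.** *In the setting of Proposition 3.1, with probability at least $1-\delta$, we have $\tau<T$ and $\|\nabla f(x_\tau)\|\le\frac75\gamma\varepsilon$.*

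*Proof.* On $\mathcal E$ we have $\kappa R_\tau^2\le1/(32T)$. By Proposition 3.1 and (12),

$$(\alpha L\sigma_\tau R_\tau)^2=\frac{\kappa R_\tau^2f(x_\tau)}{\alpha n}\le\frac{9\Delta}{256\,\alpha nT}\le\frac{\eta^2}{64}.$$

Now (6) and $\|g_\tau\|\le\eta$ give $\|\nabla f(x_\tau)\|\le\eta+\frac16\|\nabla f(x_\tau)\|+\frac16\eta$. Rearranging proves the claim. $\square$
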